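# A Note on Balanced Flows with Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced flow is a maximum flow that minimizes a weighted sum of the squared surpluses of the sources. Kamiyama showed that it can be found in $O(nm\log(n^2/m))$ time in a network with $n$ vertices and $m$ arcs. We extend this result to objectives that also contain non-negative linear arc costs. We give a deterministic strongly polynomial algorithm that runs in $O((n+k)\log n\,(m+n\log n))$ time, where $k$ is the number of arcs of finite capacity. In an equality network, $k\le n$. For integer costs at most $C$, we also obtain the bound $O(nm\log(n^2/m)\log(nC+2))$. The first bound extends, in expectation, to strictly convex, continuously differentiable penalties, given a bound on their derivatives and an oracle for equations in one variable.

*Keywords:* balanced flow, minimum-cost flow, strongly polynomial algorithm

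## 1. Introduction

Balanced flows were introduced by Devanur, Papadimitriou, Saberi, and Vazirani [1], and they are used in combinatorial algorithms for linear markets [1, 2]. In an equality network, money flows from buyers to goods along arcs of infinite capacity, and a balanced flow spreads the unspent money as evenly as possible. Darwish and Mehlhorn [3] computed such a flow in $O(nm\log(n^2/m))$ time by parametric maximum flow [4]. Kamiyama [5] obtained the same bound for general networks with weighted sources, by a reduction to one lexicographically optimal flow [6].

These results assume that arcs are free to use. With arc costs, the problem is a special case of the separable convex quadratic flow problem. The best published strongly polynomial bound that we know for it is the general $O(m^4\log m)$ bound of Végh [7] (see also [8]). The linear Fisher market has an objective of a similar shape, and the bounds of Orlin [9] and Végh [7] for that market include the time of $n^2\log n$ shortest path computations. The algorithms of [10, 11] are much faster on small numbers, but their running times depend on the magnitude of the data and on the required accuracy.

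In this paper, we solve the balanced flow problem with non-negative arc costs exactly.

- For arbitrary non-negative costs, $O((n+k)\log n\,(m+n\log n))$ time suffices, where $k$ arcs have finite capacity (Theorem 1). This is Orlin's bound [12] for linear minimum-cost flows. In an equality network, it is within a factor $O(\log n)$ of the cost-free bound of [3, 5]. The two bounds coincide there when $n\log n\le m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$.
- For integer costs in $[0,C]$, $O(nm\log(n^2/m)\log(nC+2))$ time suffices in every network, regardless of the capacities and weights (Theorem 2). The case $C=0$ is the result of [5].
- The squares may be replaced by strictly convex, continuously differentiable penalties with a known derivative bound. This uses randomization and an oracle for equations in one variable (Theorem 3).

The improvement over [5] is in the class of objectives. We do not claim a faster algorithm when all costs are zero.

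We use capacity scaling [13], proximity arguments in the spirit of [14], and Orlin's contraction of arcs with large flow [12]. Skipping idle scales by a restart appears in [7, 9, 12], and Lemma 3 is a variant of known bounds for steepest descent on M-convex functions [15]. The new ingredients are Lemmas 2 and 4. They allow us to charge only $O(\log n)$ shortest path computations to each vertex, although its optimal supply is unknown.

## 2. Preliminaries

For a function $h$ on a finite set and a subset $X$, we write $h(X):=\sum_{v\in X}h(v)$. Running times count arithmetic operations and comparisons, and every logarithm in a time bound is taken to be at least $1$.

A *network* $N=(D,c)$ consists of a directed graph $D=(V,A)$ and capacities $c\colon A\to\mathbb Q_+\cup\{\infty\}$. It has a set $S$ of sources, which no arc enters, and a sink $t\notin S$, which no arc leaves. We assume that no vertex is isolated. Let $n:=|V|$ and $m:=|A|$, and let $k$ be the number of arcs of finite capacity.

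A *feasible flow* is a function $f\colon A\to\mathbb R_+$ with $f\le c$ that is conserved outside $S\cup\{t\}$. The amount leaving a source $v$ is denoted by $\mathrm{val}_f(v)$. A *maximum flow* maximizes $\mathrm{val}_f(S)$, and $B$ denotes this maximum. Given positive weights $\omega$ on $S$, a maximum flow is *lexicographically optimal* if the non-decreasing sequence of the ratios $\mathrm{val}_f(v)/\omega(v)$ is lexicographically largest.

We use the following known results.

- **(F1)** A maximum flow can be found in $O(nm\log(n^2/m))$ time [16], and so can a lexicographically optimal flow [4]. The latter minimizes $\sum_{v\in S}\mathrm{val}_f(v)^2/\omega(v)$ over all maximum flows [17, Theorem 3.3].
- **(F2)** A linear minimum-cost flow with prescribed supplies can be found in strongly polynomial time $O((n+k)\log n\,(m+n\log n))$ [12].
- **(F3)** Consider a sum of convex functions of $z(v)$ for $v\in V$ and non-decreasing convex functions of $z(u)-z(v)$ for $(u,v)\in A$, each evaluable in constant time. It can be minimized over the integer points of a box in $[-Z,Z]^V$ in $O(nm\log(n^2/m)\log(nZ))$ time [18].
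- **(F4)** Single-source shortest paths with non-negative lengths can be found in $O(m+n\log n)$ time [19].

## 3. Balanced Flows with Costs

An instance $I=(N,\omega,e,\gamma)$ of the *balanced flow problem with costs* consists of a network $N$, positive rational weights $\omega$ and budgets $e$ on $S$, and costs $\gamma\colon A\to\mathbb Q_+$. As in [5], the graph has no loops or parallel arcs. Each source $v$ has exactly one outgoing arc, whose capacity is $e(v)$ and whose head is not $t$. The goal is to find a maximum flow $f$ minimizing

$$
\sum_{a\in A}\gamma(a)f(a)+\sum_{v\in S}\frac{(e(v)-\mathrm{val}_f(v))^2}{2\omega(v)}. \tag{1}
$$

For $\gamma=0$, this is the problem of [5]. (The condition $\omega\ge1$ imposed there can be met by scaling.) In an equality network, only the arcs leaving $S$ and the arcs entering $t$ have finite capacity, so $k\le n$.

Define $\lambda_f(v):=(e(v)-\mathrm{val}_f(v))/\omega(v)$ for $v\in S$. We say that $\pi\colon V\to\mathbb R$ *fits* $f$ if every arc $a=(u,v)$ satisfies

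$$
f(a)<c(a)\Rightarrow\pi(u)-\pi(v)\le\gamma(a),\qquad f(a)>0\Rightarrow\pi(u)-\pi(v)\ge\gamma(a).
$$

**Lemma 1.** *A maximum flow $f$ is optimal if and only if some $\pi$ fits $f$ and equals $\lambda_f$ on $S$.*

*Proof.* These are the Karush–Kuhn–Tucker conditions for minimizing the convex function (1) over the feasible flows with inflow $B$ at $t$. The values of $\pi$ outside $S$ are the multipliers of the equality constraints. ∎

Removing flow along a cycle does not increase (1). Hence an optimal solution exists, and it can be chosen with $f(a)\le e(S)$ on every arc.

## 4. Elastic Transshipments

In this section, we define and solve the problem to which we reduce $I$. Let $G=(U,E)$ be a loopless directed graph, possibly with parallel arcs, with at most $\nu$ vertices and $\mu$ arcs. Each arc $a$ has a length $\ell(a)$ and infinite capacity. Each vertex $v$ has a continuous non-increasing *supply function* $s_v\colon\mathbb R\to\mathbb R$. The instance is *affine* if $s_v(\xi)=\alpha_v-\beta_v\xi$ with $\beta_v\ge0$ for every $v$.

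For a flow $x\colon E\to\mathbb R_+$, let $\partial x(v)$ be the outflow of $v$ minus its inflow. A potential $\pi\colon U\to\mathbb R$ is *compatible* with $x$ if $\pi(u)-\pi(v)\le\ell(a)$ for every arc $a=(u,v)$, with equality whenever $x(a)>0$. An arc at equality is *tight*. A compatible pair $(x,\pi)$ is an *equilibrium* if $\partial x(v)=s_v(\pi(v))$ for every $v$.

We are given a number $M$ such that some equilibrium $(x^*,\pi^*)$ satisfies $|\pi^*(v)|<M$ for every $v$. We fix this equilibrium. The goal is to compute its supplies $s^*:=\partial x^*$.

If $\pi$ is compatible with $x$ and $\pi'$ is compatible with some flow, then

$$
x(a)>0,\ a=(u,v)\quad\Longrightarrow\quad\pi(u)-\pi'(u)\ge\pi(v)-\pi'(v). \tag{2}
$$

Thus $x$ never enters an upper level set of $\pi-\pi'$, and never leaves a lower level set.

### 4.1. Stable flows

For $z\in\mathbb R$, let $\mathrm{lo}_v(z)$ be the least $\xi\in[-M,M]$ with $s_v(\xi)\le z$, or $M$ if there is none. Let $\mathrm{hi}_v(z)$ be the greatest $\xi\in[-M,M]$ with $s_v(\xi)\ge z$, or $-M$ if there is none. Both are non-increasing in $z$. For $-M<\xi<M$,

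$$
\xi\ge\mathrm{lo}_v(z)\iff s_v(\xi)\le z,\qquad \xi\le\mathrm{hi}_v(z)\iff s_v(\xi)\ge z. \tag{3}
$$

In particular, $\mathrm{lo}_v(z)\le\mathrm{hi}_v(z)$.

For an integer $j$, let $\mathrm{up}(j):=j+1$ if $j\ge0$, and $\mathrm{up}(j):=j$ otherwise. Let $\mathrm{dn}(j):=j-1$ if $j\le0$, and $\mathrm{dn}(j):=j$ otherwise. Given a scale $\Delta\ge0$, define

$$
L_v(j):=\mathrm{lo}_v(\Delta\,\mathrm{up}(j)),\qquad R_v(j):=\mathrm{hi}_v(\Delta\,\mathrm{dn}(j)).
$$

These are non-increasing in $j$. Since $\mathrm{dn}(j+1)=\mathrm{up}(j)$, we have

$$
L_v(j)\le R_v(j+1)\le R_v(j). \tag{4}
$$

For an integer flow $y$, we abbreviate $L_v:=L_v(\partial y(v))$ and $R_v:=R_v(\partial y(v))$. We call $y$ *$\Delta$-stable* if it has a compatible potential $\pi$ with $L\le\pi\le R$. Informally, $\Delta y$ routes the supplies rounded towards zero. The next lemma shows that, with this rounding, a vertex with small optimal supply contributes little error.

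**Lemma 2.** *If $y$ is $\Delta$-stable, then*

$$
\|\Delta\,\partial y-s^*\|_1\le2\sum_{v\in U}\min\{\Delta,|s^*(v)|\}.
$$

*If also $\Delta>0$, then every arc $a$ with $y(a)>\nu$ is tight for $\pi^*$.*

*Proof.* Let $\pi$ certify stability. Put $r:=\Delta\,\partial y-s^*$, $\eta(v):=\min\{\Delta,|s^*(v)|\}$, and $X:=\{v\mid\pi(v)\ge\pi^*(v)\}$. By (2), $y$ does not enter $X$ and $x^*$ does not leave it. Hence $r(X)\ge0$. Since $r(U)=0$, also $r(U\setminus X)\le0$.

Let $v\in X$ and $j:=\partial y(v)$. Then $\pi^*(v)\le R_v$, so (3) gives $s^*(v)\ge\Delta\,\mathrm{dn}(j)$. If $j>0$, then $r(v)\le0$. If $j\le0$, then $r(v)\le\Delta$ and $r(v)\le-s^*(v)$. In both cases, $r(v)\le\eta(v)$. Together with $r(X)\ge0$, this gives $\sum_{v\in X}|r(v)|\le2\eta(X)$.

For $v\notin X$, we have $\pi^*(v)\ge L_v$. The symmetric argument gives $r(v)\ge-\eta(v)$, and thus $\sum_{v\notin X}|r(v)|\le2\eta(U\setminus X)$. This proves the inequality.

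Suppose that $a=(u,v)$ has $y(a)>0$ and is not tight for $\pi^*$. Then $a$ leaves the set $Y:=\{w\mid\pi(w)-\pi^*(w)\ge\pi(u)-\pi^*(u)\}$. Again $y$ does not enter $Y$ and $x^*$ does not leave it. Hence $\Delta y(a)\le r(Y)\le\|r\|_1/2\le\nu\Delta$. ∎

Let $y$ be an integer flow that has a compatible potential. Its *residual graph* consists of $E$ and, for each arc $a$ with $y(a)>0$, a reverse arc of length $-\ell(a)$. This graph has no negative cycle. With $d$ denoting its distances, define

$$
p(w):=\max_{u\in U}\,(L_u-d(u,w)),\qquad q(w):=\min_{v\in U}\,(R_v+d(w,v)).
$$

Then $p$ is the least compatible potential with $p\ge L$, and $q$ is the greatest one with $q\le R$. The *gap* of $y$ is

$$
g:=\max_{u,v}\,(L_u-d(u,v)-R_v)=\max_v\,(p(v)-R_v)=\max_w\,(p(w)-q(w)).
$$

The flow $y$ is $\Delta$-stable if and only if $g\le0$.

We call a pair $(u,v)$ attaining the first maximum *critical*. If $w$ lies on a shortest path from $u$ to $v$ for a critical pair, then

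$$
p(w)=L_u-d(u,w),\qquad q(w)=R_v+d(w,v)=p(w)-g. \tag{5}
$$

Indeed, $p(w)\ge L_u-d(u,w)$ and $q(w)\le R_v+d(w,v)$, and a strict inequality would give $p(w)-q(w)>g$.

Any compatible potential gives non-negative reduced lengths. Thus one run of Dijkstra's algorithm, from a root joined to each $u$ by an arc of length $-L_u$, yields $p$, $g$, a critical pair, and a shortest path for that pair. We call this a *gap computation*.

The procedure **Stabilize** repeats the following step while $g>0$: take a critical pair $(u,v)$, and send one unit along a simple shortest residual path from $u$ to $v$. Note that $u\ne v$ by (4).

**Lemma 3.** *Let $\Delta>0$, and let $y$ be an integer flow with a compatible potential. Then **Stabilize** returns a $\Delta$-stable flow $y'$ after exactly $\|\partial y'-\partial y\|_1/2$ augmentations.*

*Proof.* Consider an augmentation from $u$ to $v$. By (5), its path is tight for both $p$ and $q$, so both remain compatible. By (4) and (5), the new bounds satisfy

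$$
R_u^{\rm new}\ge L_u=p(u)>q(u),\qquad L_v^{\rm new}\le R_v=q(v)<p(v).
$$

Moreover, $L_u$ does not increase and $R_v$ does not decrease. Hence $p\ge L^{\rm new}$ and $q\le R^{\rm new}$. It follows that $p$ never increases and $q$ never decreases during the procedure.

After each use of $u$ as a starting vertex, we therefore have $R_u\ge p(u)$ until its bounds change again. The end $w$ of an augmenting path satisfies $R_w<p(w)$, so $u$ is never an end later. Symmetrically, an end is never a starting vertex later. Thus every coordinate of $\partial y$ changes monotonically, which gives the count.

Suppose that the procedure does not stop. Eventually, every path starts at a vertex $u$ used infinitely often, with $L_u=-M$, and ends at such a vertex $v$, with $R_v=M$. Then $d(u,v)<-2M$. The non-negative quantity

$$
\sum_{a=(w,w')\in E}y(a)\,(\ell(a)-\pi^*(w)+\pi^*(w'))
$$

changes in each step by $d(u,v)-\pi^*(u)+\pi^*(v)<-2(M-\|\pi^*\|_\infty)$. This is a fixed negative number, a contradiction. ∎

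The next lemma extracts information from a failed stability test. It gives two numbers, one of which estimates the optimal supply of a vertex. The algorithm need not know which one.

**Lemma 4.** *Assume that the instance is affine, and that the zero flow has gap $g>0$ at scale $\delta\ge0$. For a critical pair $(u,v)$, define*

$$
\theta_u:=s_u(L_u-g),\qquad\theta_v:=-s_v(R_v+g).
$$

*Then some $w\in\{u,v\}$ satisfies $\theta_w>\delta$ and $\theta_w/2\le|s^*(w)|\le\nu\theta_w$.*

*Proof.* Here $L_w=\mathrm{lo}_w(\delta)$ and $R_w=\mathrm{hi}_w(-\delta)$ for all $w$. Since $\pi^*(u)-\pi^*(v)\le d(u,v)=L_u-R_v-g$, we have $\pi^*(v)\ge R_v+g/2$ or $\pi^*(u)\le L_u-g/2$.

Consider the first case. Then $R_v<M$, and (3) gives $s_v(\xi)<-\delta$ for $R_v<\xi<M$. Hence $\theta_v>\delta$ and $s_v(R_v)\le0$. Since $s_v$ is affine,

$$
-s^*(v)\ge-s_v(R_v+g/2)=\frac{\theta_v-s_v(R_v)}2\ge\frac{\theta_v}2.
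$$

By (5), $p(v)=R_v+g$. If $\pi^*(v)\le p(v)$, then $-s^*(v)\le\theta_v$. Otherwise, $v$ belongs to $X:=\{w\mid\pi^*(w)>p(w)\}$. By (2), $x^*$ does not enter $X$, so $s^*(X)\ge0$. Every $w\in X$ has $\pi^*(w)>L_w$, and hence $s^*(w)\le\delta$. Thus $-s^*(v)\le\nu\delta\le\nu\theta_v$.

The second case is symmetric. It uses $q(u)=L_u-g$ and the set $\{w\mid\pi^*(w)<q(w)\}$, which $x^*$ does not leave and on which $s^*\ge-\delta$. ∎

### 4.2. The algorithm

Suppose that an arc $a=(u,v)$ is tight for $\pi^*$. We *contract* it by substituting $\pi(v)=\pi(u)-\ell(a)$. That is, we merge $u$ and $v$ into a new vertex that has the potential of $u$ and the supply function $s_u(\xi)+s_v(\xi-\ell(a))$. We add $\ell(a)$ to the lengths of the arcs leaving $v$, subtract it from the lengths of the arcs entering $v$, and delete loops.

The fixed equilibrium induces an equilibrium of the new instance with the same bound $M$. The optimal supply of the new vertex is $s^*(u)+s^*(v)$. If $y(a)>0$, then a potential compatible with $y$ also remains compatible. Contraction preserves affineness.

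Assume that initially $\ell\ge0$. Start with $y:=0$, the zero potential, the set $Q:=\{0\}$, and $\Delta:=1+\max_v\max\{|s_v(-M)|,|s_v(M)|\}$. Then $y$ is $\Delta$-stable. Repeat the following *round*.

1. Delete from $Q$ all numbers greater than $\Delta/2$. Let $\delta:=\max Q$, and test whether the zero flow is $\delta$-stable.
2. If the test succeeds and $\delta=0$, halt. If it succeeds and $\delta>0$, set $\Delta:=\delta$ and $y:=0$.
3. If the test fails, do the following.
   - (a) Insert into $Q$ those of the numbers $2\theta_u,2\theta_v$ from Lemma 4 that are positive.
   - (b) Set $\Delta:=\Delta/2$ and $y:=2y$, and run **Stabilize**. Then contract arcs with $y(a)>\nu$ until none remains.

**Lemma 5.** *Let $K:=\nu(\mu+2)$. On an affine instance with $\ell\ge0$, the algorithm determines $s^*$ with $O(\nu\log K)$ gap computations. On rational input, all numbers have polynomial encoding length.*

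*Proof.* By Lemma 2, every contracted arc is tight for $\pi^*$. When the algorithm halts, Lemma 2 at scale $0$ shows that $s^*(v)=0$ for each current vertex $v$. If $\beta_v>0$, then $\pi^*(v)=\alpha_v/\beta_v$, and undoing the substitutions gives $\pi^*$ on all original vertices merged into $v$. If $\beta_v=0$, all these vertices have constant supplies. This determines $s^*$.

Fewer than $2\nu$ vertices exist over the whole run, and $s^*(v)$ is constant during the life of $v$. We use the word *checkpoint* for the start and for each moment at which $y$ has become stable at a new scale, before any contraction. The scale drops by a factor of at least $2$ between checkpoints.

If $|s^*(v)|>K\Delta$ at a checkpoint, Lemma 2 gives $|\partial y(v)|>\nu\mu$. Then some arc incident to $v$ carries more than $\nu$ units. Thus

$$
\text{a vertex with } |s^*(v)|>K\Delta \text{ at a checkpoint is merged immediately.} \tag{6}
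$$

*Rounds.* Charge each failed test to a vertex $w$ given by Lemma 4. Fix $w$, and let $\Delta$ be the scale at the beginning of a round charged to $w$.

Except in the first round of the life of $w$, (6) gives $\Delta\ge|s^*(w)|/K$. Hence only $O(\log K)$ of these rounds have $\Delta\le8|s^*(w)|$.

Now consider the rounds charged to $w$ with $\Delta>8|s^*(w)|$. Each inserts a number $2\theta_w\le4|s^*(w)|$, which is still in $Q$ at the test of every later round of this kind. Since $\theta_w>\delta$, the value $\theta_w$ more than doubles from one such round to the next. It always lies in $[\,|s^*(w)|/\nu,\ 2|s^*(w)|\,]$, so there are $O(\log\nu)$ such rounds.

Thus $O(\nu\log K)$ tests fail. A successful test with $\delta>0$ causes $\delta$ to be deleted in the next round, and a failed test inserts at most two numbers. Hence there are $O(\nu\log K)$ rounds.

*Augmentations.* At the $i$th checkpoint, define $W_i:=\sum_v\min\{1,|s^*(v)|/\Delta\}$, where the sum is over the current vertices. Lemma 2 gives $\|\partial y-s^*/\Delta\|_1\le2W_i$. Contraction does not increase this norm, and halving $\Delta$ while doubling $y$ doubles it. By Lemma 3 and the triangle inequality, at most $2W_i+W_{i+1}$ augmentations occur before the next checkpoint.

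Consider the contribution of one vertex $v$ to $\sum_iW_i$. The terms with $\Delta\ge|s^*(v)|$ sum to at most $2$. By (6), there are $O(\log K)$ other terms. Hence the total number of augmentations is $O(\nu\log K)$. Each round uses at most two gap computations, plus one per augmentation.

*Encoding lengths.* The entries of $y$ are at most $\nu$ between rounds, so they are polynomially bounded throughout. The offsets created by contraction are signed lengths of paths in a forest of original arcs. Thus all lengths and all coefficients $\alpha_v,\beta_v$ have polynomial size.

Each $L_v$ or $R_v$ is $\pm M$ or $(\alpha_v-j\Delta)/\beta_v$, where $\Delta$ is the scale in use and $j$ is a polynomially bounded integer. Each value of $p$ is such a number minus the length of a simple path. Therefore every new scale or member of $Q$ arises from an earlier one by an affine map with coefficients of polynomial size. A composition of polynomially many such maps has polynomial size. ∎

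## 5. Main Results

### 5.1. Arbitrary non-negative costs

Assume that we are given an instance $I$. We compute $B$ by (F1), and define an elastic transshipment instance $J$ as follows.

- The vertices are those of $D$, together with a new vertex $w_a$ for each arc $a$ of finite capacity.
- An arc $a$ of infinite capacity is kept, with length $\gamma(a)$. An arc $a=(u,v)$ of finite capacity is replaced by $(u,w_a)$ of length $\gamma(a)$ and $(v,w_a)$ of length $0$.
- A source $v$ has the supply function $s_v(\xi):=e(v)-\omega(v)\xi$.
- The supply of $w_a$ is the constant $-c(a)$. The supply of $v\in V\setminus S$ is the total capacity of the finite-capacity arcs entering $v$, minus $B$ if $v=t$.
- $M:=P+(n+k)\Gamma+1$, where $P:=\max_{v\in S}e(v)/\omega(v)$ and $\Gamma:=\max_a\gamma(a)$.

**Theorem 1.** *The balanced flow problem with non-negative costs can be solved by a deterministic strongly polynomial algorithm in $O((n+k)\log n\,(m+n\log n))$ time. In an equality network, the time is $O(n\log n\,(m+n\log n))$.*

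*Proof.* Let $f$ be optimal for $I$, and take $\pi$ from Lemma 1. For each arc $a=(u,v)$ of finite capacity, define

$$
x(u,w_a):=f(a),\quad x(v,w_a):=c(a)-f(a),\quad\pi(w_a):=\max\{\pi(u)-\gamma(a),\pi(v)\}.
$$

Let $x:=f$ on the other arcs. Then $(x,\pi)$ is an equilibrium of $J$. Every source $v$ has supply $\mathrm{val}_f(v)$ and potential in $[-P,P]$.

We next verify the bound $M$. Sort $P$ together with the potentials exceeding $P$. If two consecutive numbers differ by more than $\Gamma$, lower all potentials above this break equally until the difference is $\Gamma$. No arc goes down across the break, since all lengths are at most $\Gamma$. An arc going up across it was not tight, so it carries no flow, and its inequality remains valid because $\ell\ge0$. No source is moved, so we still have an equilibrium. Doing this at every such break, and symmetrically below $-P$, gives $|\pi(v)|<M$ for all $v$.

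We apply Lemma 5 with $\nu=n+k$ and $\mu=m+k$. It gives $\mathrm{val}_f$ after $O((n+k)\log n)$ gap computations. A minimum-cost flow with these source values is optimal for $I$, and we find one by (F2).

It remains to bound the time of a gap computation, which we do as in [12]. The vertices $w_a$ that have not been merged are pairwise non-adjacent and have constant degree in the residual graph. Every other current vertex contains a vertex of $D$. Replace each unmerged $w_a$ by a constant number of shortcut arcs, including those from the root. The resulting graph has at most $n+1$ vertices and $O(m)$ arcs, so (F4) applies. The omitted labels and a simple shortest path are recovered in $O(m)$ time.

Each contraction takes $O(m)$ time, and $Q$ is stored in a heap. This completes the proof. ∎

### 5.2. Integer costs

For integer costs, we extend the reduction of [5] directly.

**Theorem 2.** *Assume that all costs are integers in $[0,C]$. Then $I$ can be solved with two lexicographically optimal flow computations, one maximum flow computation, and one application of (F3). The total time is $O(nm\log(n^2/m)\log(nC+2))$.*

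*Proof.* We replace infinite capacities by $e(S)$, which Section 3 allows. By [5], we may assume that $C\ge1$.

*Step 1: the cost-free problem.* Compute an optimal flow $f_0$ for zero costs by [5]. Let $\pi_0(w)$ be the largest $\lambda_{f_0}(v)$ over the sources $v$ that reach $w$ in the residual network of $f_0$, or $0$ if there is none. By Lemma 1, $\lambda_{f_0}$ does not decrease along a residual path between sources. Thus $\pi_0$ equals $\lambda_{f_0}$ on $S$, and it fits $f_0$ for zero costs. It can be found by sorting the sources and searching the graph.

Define $\psi_v(\xi):=\omega(v)\xi^2/2-e(v)\xi$ and

$$
\Psi_0(\pi):=\sum_{a=(u,v)\in A}c(a)\max\{0,\pi(u)-\pi(v)\}+\sum_{v\in S}\psi_v(\pi(v))+B\pi(t).
$$

The values $f_0(a)$ are subgradients of the arc terms at $\pi_0$, and they give a zero subgradient of $\Psi_0$. Hence $\pi_0$ minimizes $\Psi_0$.

*Step 2: a grid problem.* Put $\rho:=n(C+1)$. Sort the vertices by $\pi_0$, and split them into groups wherever consecutive values differ by more than $2\rho+C+3$. Let $b(v)$ be the least value of $\pi_0$ in the group of $v$. Let $\hat\psi_v$ be the piecewise linear interpolation of $\psi_v$ on the grid $b(v)+\mathbb Z$. Its slopes at any point $\xi$ differ from $\psi_v'(\xi)$ by at most $\omega(v)/2$. Define

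$$
\Psi_1(\pi):=\sum_{a=(u,v)\in A}c(a)\max\{0,\pi(u)-\pi(v)-\gamma(a)\}+\sum_{v\in S}\hat\psi_v(\pi(v))+B\pi(t).
$$

We claim that $\Psi_1$ has a minimizer within $\rho$ of $\pi_0$ in every coordinate. In any non-empty sublevel set of $\Psi_1$, choose $\pi$ nearest to $\pi_0$ in the $\ell_1$-norm, and put $h:=\pi-\pi_0$. Suppose that $\max h>\rho$. Then there is a non-empty set $X$ such that each value of $h$ on $X$ exceeds $0$, and each value outside $X$, by more than $C+1$. For small $\varepsilon>0$,

$$
\Psi_1(\pi-\varepsilon\mathbf 1_X)+\Psi_0(\pi_0+\varepsilon\mathbf 1_X)\le\Psi_1(\pi)+\Psi_0(\pi_0).
$$

This holds term by term. For an arc crossing $X$, the two arguments of the convex function $\max\{0,\cdot\}$ move towards each other. For a source $v\in X$, the slopes of $\hat\psi_v$ near $\pi(v)$ exceed those of $\psi_v$ near $\pi_0(v)$, because $h(v)>1$. The linear terms cancel.

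Since $\pi_0$ minimizes $\Psi_0$, the point $\pi-\varepsilon\mathbf 1_X$ lies in the same sublevel set. This contradicts the choice of $\pi$. The case $\min h<-\rho$ is symmetric, and the claim follows by compactness.

Write $\pi=b+z$, and consider the box

$$
\lfloor\pi_0(v)-b(v)\rfloor-\rho\le z(v)\le\lceil\pi_0(v)-b(v)\rceil+\rho\qquad(v\in V).
$$

Its bounds have magnitude $O(n^2C)$ and can be found by binary search. For an arc between different groups, $|\pi(u)-\pi(v)-\gamma(a)|>1$ throughout the box, so its term is linear there. Every other term is a convex function of $z(v)$ or of $z(u)-z(v)$ that is linear between consecutive integers.

Replacing every $z(v)$ by $\lfloor z(v)+\chi\rfloor$, for a common uniform random $\chi\in[0,1)$, preserves the expected value of each term. Hence the minimum over the box is attained at an integer point. We find one by (F3), and obtain a global minimizer $\sigma\in b+\mathbb Z^V$ of $\Psi_1$.

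A zero subgradient of $\Psi_1$ at $\sigma$ gives a maximum flow $f_1$ such that

$$
\sigma\text{ fits }f_1,\qquad|\lambda_{f_1}(v)-\sigma(v)|\le1/2\quad(v\in S). \tag{7}
$$

These conditions are lower and upper bounds on arc flows, so one maximum flow computation finds such an $f_1$. Let $A_0$ be the set of arcs $a=(u,v)$ with $\sigma(u)-\sigma(v)=\gamma(a)$. Every other arc satisfies $|\sigma(u)-\sigma(v)-\gamma(a)|\ge1$.

*Step 3: balancing.* Let $F$ be the set of maximum flows that agree with $f_1$ outside $A_0$. We minimize

$$
\sum_{v\in S}\omega(v)(\lambda_f(v)-\sigma(v))^2 \tag{8}
$$

over $F$ by the shifting device of [5]. Choose $H$ with $\omega(v)(\sigma(v)+H)\ge e(v)$ for all $v\in S$, and put

$$
\kappa(v):=\mathrm{val}_{f_1}(v)-e(v)+\omega(v)(\sigma(v)+H).
$$

Take the residual network of $f_1$ on $A_0$, and require conservation at all its vertices. Add a new sink $t'$. For each $v\in S$, add a new source $v'$ of weight $\omega(v)$, an arc $(v',v)$ of capacity $\kappa(S)$, and an arc $(v,t')$ of capacity $\kappa(v)$.

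A maximum flow in this network saturates all arcs entering $t'$. Adding its residual part to $f_1$ gives a flow $f\in F$, and the value of $v'$ is $\omega(v)(H-\lambda_f(v)+\sigma(v))$. This expression is non-negative for every $f\in F$, so every member of $F$ arises in this way. Since $\sum_v\omega(v)\lambda_f(v)$ is constant on $F$, the sum of squares in (F1) differs from (8) by a constant. Thus a lexicographically optimal flow gives a minimizer $f_2$ of (8).

We show that $f_2$ is optimal for $I$. The optimality conditions for (8) give $\tau\colon V\to\mathbb R$ that equals $\lambda_{f_2}-\sigma$ on $S$ and does not decrease along the residual arcs of $f_2$ arising from $A_0$.

Suppose that $\tau(v)>1/2$ for a source $v$. By (7), $\mathrm{val}_{f_2}(v)<\mathrm{val}_{f_1}(v)$. Decomposing $f_1-f_2$ gives a path of such residual arcs from $v$ to a source $w$ with $\mathrm{val}_{f_2}(w)>\mathrm{val}_{f_1}(w)$. Then (7) gives $\tau(w)<1/2<\tau(v)$, a contradiction. Symmetrically, $\tau\ge-1/2$ on $S$.

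We may therefore truncate $\tau$ to $[-1/2,1/2]$ without losing either property. Then $\sigma+\tau$ fits $f_2$. On $A_0$, this follows from the monotonicity of $\tau$. On the other arcs, it follows from (7) and $|\tau(u)-\tau(v)|\le1$. Lemma 1 completes the proof. ∎

### 5.3. Convex penalties

Finally, we replace the term of each source $v$ in (1) by $\varphi_v(e(v)-\mathrm{val}_f(v))$. We assume that $\varphi_v$ is strictly convex and continuously differentiable on $[0,e(v)]$, and that an upper bound $P$ on all $|\varphi_v'|$ is given. Define

$$
s_v(\xi):=e(v)-\operatorname*{arg\,min}_{0\le r\le e(v)}\,(\varphi_v(r)-\xi r).
$$

This function is continuous and non-increasing. The optimum may now be irrational, so we use real arithmetic and a *one-variable oracle*. Given a sum of translates of the functions $s_v$, the oracle evaluates it at a point. It also returns the first point of a given closed interval where the sum is at most a given level, and the last point where it is at least that level, if they exist.

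**Theorem 3.** *Under these assumptions and with non-negative costs, a randomized algorithm always finds an optimal maximum flow. It uses $O((n+k)\log n\,(m+n\log n))$ expected time and an expected number $O((n+k)^2\log n)$ of oracle calls.*

*Proof.* Lemma 1 and the construction of $J$ remain valid with $\lambda_f(v):=\varphi_v'(e(v)-\mathrm{val}_f(v))$. Lemmas 2 and 3 do not use affineness. We replace Lemma 4 by a search for a number $\delta\le\|s^*\|_\infty$ such that the zero flow is $\delta$-stable.

For distinct vertices $u,v$, let $d=d(u,v)$ be their distance in the current graph $G$. Note that $d\ge\pi^*(u)-\pi^*(v)>-2M$. Put $\zeta(u,v):=0$ if $d>2M$. Otherwise, put

$$
\zeta(u,v):=\min\big\{\max\{0,s_u(\xi),-s_v(\xi-d)\}\ \big|\ \xi,\ \xi-d\in[-M,M]\big\}.
$$

The minimum is attained at an endpoint or at a zero of $s_u(\xi)+s_v(\xi-d)$, so it takes $O(1)$ oracle calls. The choice $\xi=\max\{\pi^*(u),d-M\}$ shows that $\zeta(u,v)\le\|s^*\|_\infty$. At any scale $\delta\ge\zeta(u,v)$, the zero flow satisfies $L_u-d-R_v\le0$. Define $\zeta(u):=\max_v\zeta(u,v)$.

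Start with $\delta:=0$. While the set $X:=\{u\mid L_u>q(u)\}$ for the zero flow at scale $\delta$ is non-empty, choose $u\in X$ uniformly at random and set $\delta:=\zeta(u)$. Every $u\in X$ has $\zeta(u)>\delta$, so $\delta$ increases. The next set is contained in $\{w\in X\mid\zeta(w)>\zeta(u)\}$, whose expected size is at most $|X|/2$. Hence the search takes $O(\log\nu)$ iterations in expectation. Each uses two shortest path computations and $O(\nu)$ oracle calls.

We initialize $y$ and $\Delta$ as in Section 4.2, and run this search at the start and after each batch of contractions. If $\delta=0$, we halt. If $0<\delta\le\Delta/2$, we set $\Delta:=\delta$ and $y:=0$. Unless we have halted, we then repeat Step 3(b) until a contraction occurs.

At the start of these repetitions, $\|s^*\|_\infty\ge\delta\ge\Delta/2$. By (6), there are $O(\log K)$ of them. There are at most $\nu$ searches, and the count of augmentations in Lemma 5 is unchanged. Thus we use $O(\nu\log K)$ shortest path computations in expectation, each with $O(\nu)$ oracle calls.

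On halting, each current vertex $v$ has $s^*(v)=0$, and the oracle gives a zero $\xi$ of its supply function. This function is a sum of non-increasing functions and has the same value at $\xi$ and at $\pi^*(v)$. So does each summand. This determines the optimal source values, and we finish by (F2). ∎
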